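# A Direct Coverage Proof for Leave-One-Out Stable Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out stable conformal prediction (`LOO-StabCP`), due to Lee and Zhang (2025), produces distribution-free prediction intervals from a single model fit. Its coverage theorem was proved by showing that the interval contains the full conformal set and then invoking the validity of that set. We give a self-contained proof with one chain of inequalities. Hold out each of the $n+1$ data points in turn and, among the points that are missed, take one with the smallest full-data residual. Every point at or below its calibration quantile must then be covered, and averaging finishes the proof. The argument needs no full conformal set, no distribution of ranks and no comparison of quantiles. It also applies to order-dependent training algorithms, for which full conformal can have zero coverage.

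## 1 Introduction

*Conformal prediction* (CP) turns a learning algorithm into prediction sets with finite-sample guarantees (Vovk et al., 2005). Let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, $i\in[n+m]=\{1,\dots,n+m\}$, be i.i.d., with $\mathcal Y\subseteq\mathbb R$. We observe the training data $\mathcal D=(Z_1,\dots,Z_n)$ and the test covariates $X_{n+1},\dots,X_{n+m}$. For $\alpha\in(0,1)$, the requirement on the prediction sets is

$$
\mathbb P\big(Y_{n+j}\in\mathcal C_{j,\alpha}(X_{n+j})\big)\ge 1-\alpha\qquad\text{for every } j\in[m]. \tag{1}
$$

Full conformal meets (1) by refitting the model for every test point and every candidate response. *Algorithmic stability* (Bousquet and Elisseeff, 2002) allows these refits to be replaced by a bound on their effect. Ndiaye (2022) used it to reach one fit per test point, and Lee and Zhang (2025) reached one fit in total. Their main theorem (their Theorem 1) states that the resulting method, `LOO-StabCP`, satisfies (1).

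In this paper, we prove that theorem directly, with the same assumptions, interval and coverage level. The original proof is short once the validity of full conformal is granted. Ours does without that result and cites no other: it uses only the definition of stability, the definition of a sample quantile and linearity of expectation. The complete proof is Appendix B.1. As a supplement, we derive the stability bounds for the two principal examples of Lee and Zhang, halving the constants for regularized loss minimization.

## 2 Prior Works on Coverage Proofs

We fix notation while reviewing the existing arguments. The non-conformity score is $S(y,z)=|y-z|$. For a finite list $V$ with entries in $\mathbb R\cup\{\infty\}$, the quantile $\mathcal Q_p(V)$ is the smallest entry $q$ such that at least $p|V|$ entries, counted with multiplicity, are at most $q$. We write $\widehat f$ for the model trained on $\mathcal D$. We write $\widehat f_j^y$ for the model trained on $\mathcal D_j^y$, which is $\mathcal D$ with $(X_{n+j},y)$ appended.

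**Full conformal.** This method (`FullCP`) keeps the responses $y$ for which

$$
S\big(y,\widehat f_j^y(X_{n+j})\big)\le \mathcal Q_{1-\alpha}\Big(\{S(Y_i,\widehat f_j^y(X_i))\}_{i=1}^n\cup\{\infty\}\Big).
$$

To prove it valid, one first shows that a permutation-invariant algorithm gives exchangeable scores at $y=Y_{n+j}$. One then bounds the distribution of the rank of the test score, allowing for ties, and converts this into a statement about the quantile above (Vovk et al., 2005; Lei et al., 2018).

**Containment proofs.** Ndiaye (2022) works with *replace-one* (RO) bounds, which satisfy

$$
\sup_{y,\widetilde y,z\in\mathcal Y}\big|S(z,\widehat f_j^y(X_i))-S(z,\widehat f_j^{\widetilde y}(X_i))\big|\le\tau^{\rm RO}_{i,j}.
$$

He uses them to construct a superset of the `FullCP` set, which inherits its coverage. Lee and Zhang (2025) follow this route with leave-one-out bounds, obtaining containment from the monotonicity of quantiles. Razafindrakoto et al. (2026) similarly sandwich the full conformal p-value. Each of these proofs rests on the validity of `FullCP`.

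**Counting proofs.** Our argument borrows two classical ideas. The first is to average over which of $n+1$ points is held out (Haussler et al., 1994). It underlies the jackknife+ analysis of Barber et al. (2021) and the tournament correction of Bhattacharyya et al. (2026), whose assumption-free guarantees are at level $1-2\alpha$. Closest in spirit is Angelopoulos (2026), who compares the held-out runs of a symmetric algorithm with a reference algorithm on all $n+1$ points, and transfers a risk guarantee from the reference.

The second idea is that at most an $\alpha$ fraction of a fixed list of scores can exceed its $(1-\alpha)$-quantile (Vovk et al., 2005; for weighted forms, Harrison, 2012, and Barber et al., 2023). Our extremal step reduces to this count when the model ignores the data and the stability bounds vanish. Our contribution is to carry out the count on the stability-corrected intervals themselves, although each held-out run has its own scores and its own quantile. The stability inequalities we use are those of Lee and Zhang.

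## 3 LOO-StabCP: Coverage by Direct Counting

### 3.1 Leave-one-out (LOO) stability and the coverage theorem

The following definition and algorithm are from Lee and Zhang (2025).

**Definition 1 (LOO stability).** A prediction method is *LOO stable*, with finite bounds $\tau^{\rm LOO}_{i,j}$, if for all $j\in[m]$ and $i\in[n]\cup\{n+j\}$,

$$
\sup_{y,z\in\mathcal Y}\big|S(z,\widehat f_j^y(X_i))-S(z,\widehat f(X_i))\big|\le\tau^{\rm LOO}_{i,j}. \tag{2}
$$

The bounds may be any measurable functions of the training data and test covariates for which (2) holds almost surely. They need not be symmetric in the data.

> **Algorithm 1 (`LOO-StabCP`).**
>
> **Input:** $\mathcal D$, the test covariates, and $\alpha$.
>
> 1. Train $\widehat f$ on $\mathcal D$ and set $S_i=|Y_i-\widehat f(X_i)|$ for $i\in[n]$.
> 2. For each $j\in[m]$, evaluate the stability bounds and set
> $$q_j=\mathcal Q_{1-\alpha}\big(\{S_i+\tau^{\rm LOO}_{i,j}\}_{i=1}^n\cup\{\infty\}\big).$$
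>
> **Output:** for each $j\in[m]$, the interval
> $$\mathcal C^{\rm LOO}_{j,\alpha}(X_{n+j})=\big\{y:\ |y-\widehat f(X_{n+j})|\le q_j+\tau^{\rm LOO}_{n+j,j}\big\}.$$

We now state the main theorem. Permutation invariance is the standing assumption made in Section 2 of their paper.

**Theorem 1 (Lee and Zhang, 2025).** *Let the training algorithm be permutation-invariant and LOO stable. Then, for every $\alpha\in(0,1)$ and $j\in[m]$,*

$$
\mathbb P\big(Y_{n+j}\in\mathcal C^{\rm LOO}_{j,\alpha}(X_{n+j})\big)\ge1-\alpha .
$$

The idea of the proof is that a missed point comes with many witnesses. Give each of the $n+1$ points its residual under the model trained on all of them. If a point is missed when held out, stability forces at least $(1-\alpha)(n+1)$ other points to have strictly smaller residuals. For the missed point with the smallest residual, all of these witnesses are covered. Table 1 compares the two proofs.

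| Ingredient | Containment proof | Appendix B.1 |
|---|---|---|
| Exchangeability of the data | Used | Used |
| Stability inequality (2) | Used | Used |
| Exchangeability of the augmented scores | Used | Not used |
| Rank or quantile lemma | Used | Replaced by choosing a minimum |
| Monotonicity of quantiles | Used | Not used |
| A second prediction set and its validity | Used | Not used |

*Table 1: Ingredients of the two proofs of Theorem 1.*

Since the proof never looks at the distribution of the full-data residuals, it gives more than Theorem 1.

**Corollary 1.** *Let the training algorithm depend on the order of its input. If (2) holds for every position at which $(X_{n+j},y)$ can be inserted into the list $\mathcal D$, then the conclusion of Theorem 1 holds.*

In this setting `FullCP` can fail completely. Let $X_i$ be uniform on $[0,1]$, let $Y_i=0$, and let the algorithm return the indicator function of its last training covariate. Corollary 1 applies with all bounds equal to $1$. At the true response, however, `FullCP` almost surely sees a test score of $1$ and $n$ training scores of $0$. Its coverage is therefore zero for $\alpha\ge1/(n+1)$, and containing its prediction set proves nothing. The containment route would first have to symmetrize the algorithm, for instance by a random shuffle.

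### 3.2 LOO Stable Algorithms

Algorithm 1 needs explicit stability bounds. We derive them for two examples by standard techniques; Theorem 1 does not depend on this subsection. Consider a model $f_\theta$ with $\theta\in\mathbb R^d$ and a loss $\ell$. For all $i\in[n+m]$ and all $y$, assume that:

1. $\ell(y,f_\theta(X_i))$ is $\rho_i$-Lipschitz in $\theta$;
2. $f_\theta(X_i)$ is $\nu_i$-Lipschitz in $\theta$;
3. $S(y,z)$ is $\gamma$-Lipschitz in $z$.

Constants indexed by $i$ are fixed functions of $X_i$. The bounds below hold for any score satisfying the third condition, and the absolute residual has $\gamma=1$.

#### 3.2.1 Example 1: Regularized Loss Minimization (RLM)

RLM minimizes the average training loss plus a penalty $\Omega(\theta)$ over a convex set $\Theta$. We assume the minimum is attained.

**Definition 2 (Strong convexity).** A function $F$ is *$\lambda$-strongly convex* on $\Theta$ if, for all $u,v\in\Theta$ and $t\in(0,1)$,

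$$
F(tv+(1-t)u)\le tF(v)+(1-t)F(u)-\tfrac\lambda2\,t(1-t)\|u-v\|^2 .
$$

**Theorem 2.** *Let the losses be convex in $\theta$, let $\Omega$ be $\lambda$-strongly convex with $\lambda>0$, and put $\bar\rho=n^{-1}\sum_{i=1}^n\rho_i$. Then RLM admits the bounds*

$$
\tau^{\rm LOO}_{i,j}=\frac{\gamma\nu_i(\rho_{n+j}+\bar\rho)}{\lambda(n+1)},\qquad
\tau^{\rm RO}_{i,j}=\frac{2\gamma\nu_i\rho_{n+j}}{\lambda(n+1)} .
$$

These are half the bounds in Theorem 2 of Lee and Zhang (2025). The saving comes from using strong convexity at both minimizers and adding the two inequalities, a device found in Bousquet and Elisseeff (2002). The penalty then cancels and needs no separate estimate.

#### 3.2.2 Example 2: Stochastic Gradient Descent (SGD)

Fix an initial value, a step size $\eta>0$ and a number of epochs $R$. Each epoch applies the update $\theta\leftarrow\theta-\eta\nabla_\theta\ell(Y_i,f_\theta(X_i))$ once per training point. The points are visited either in a fresh uniformly random order or always in their given order. When two runs are compared for stability, they visit their common points in the same order, and a replaced point keeps its position.

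**Theorem 3.** *Let $\nabla_\theta\ell(y,f_\theta(X_i))$ be $\varphi_i$-Lipschitz in $\theta$ for all $i$ and $y$. Put $\kappa=1$ if the losses are convex and $\eta\varphi_i\le2$ for all $i$, and $\kappa=\prod_{i=1}^n(1+\eta\varphi_i)$ otherwise. With $R^+=\sum_{e=1}^R\kappa^e$, SGD admits the bounds*

$$
\tau^{\rm LOO}_{i,j}=R^+\eta\gamma\nu_i\rho_{n+j},\qquad \tau^{\rm RO}_{i,j}=2R^+\eta\gamma\nu_i\rho_{n+j}
$$

*for all visiting orders. Under either ordering scheme, Algorithm 1 with these LOO bounds satisfies (1).*

The bounds are those of Theorems 3 and 4 of Lee and Zhang (2025), and we obtain them from the same recursion, which goes back to Hardt et al. (2016). The coverage assertion deserves separate mention because a realization of SGD is not permutation-invariant. A containment proof must check exchangeability of the randomized scores; see Sornwanee (2026) for the care that randomized scores require. Our proof only needs each held-out run, taken alone, to have the correct distribution.

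## 4 Conclusion and Future Work

The coverage of `LOO-StabCP` follows from a deterministic fact: among any $n+1$ points on which the stability bounds hold, at least a $1-\alpha$ fraction are covered when held out. One extremal choice proves this. The proof applies unchanged to exchangeable data, and to any real-valued score $S$ used in place of the absolute residual throughout Algorithm 1.

The reference residuals in the proof need not come from a fitted model. Any numbers that approximate the scores of all held-out runs within the stated bounds would serve. It would be useful to know whether another choice of reference justifies smaller corrections for non-convex training.

## Appendix A: Useful Lemmas

These two standard facts are used only for the examples in Section 3.2.

**Lemma 1.** *Let $F$ and $G$ be $\lambda$-strongly convex on $\Theta$, with $\lambda>0$ and minimizers $u$ and $v$ respectively. If $G-F$ is $L$-Lipschitz, then $\|u-v\|\le L/\lambda$.*

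*Proof.* In Definition 2, bound the left side below by $F(u)$, rearrange, divide by $t$ and let $t\downarrow0$. This gives $\frac\lambda2\|u-v\|^2\le F(v)-F(u)$. Likewise $\frac\lambda2\|u-v\|^2\le G(u)-G(v)$. Adding the two,

$$
\lambda\|u-v\|^2\le(G-F)(u)-(G-F)(v)\le L\|u-v\|. \qquad\blacksquare
$$

**Lemma 2 (Hardt et al., 2016).** *If $g:\mathbb R^d\to\mathbb R$ has a $\varphi$-Lipschitz gradient and $\eta>0$, then $\theta\mapsto\theta-\eta\nabla g(\theta)$ is $(1+\eta\varphi)$-Lipschitz. It is $1$-Lipschitz when $g$ is convex and $\eta\varphi\le2$.*

## Appendix B: Proofs of Theorems

### B.1 Proof of Theorem 1

Fix $j$ and let $I=[n]\cup\{n+j\}$. For $a\in I$, let *run $a$* be Algorithm 1 with training list $(Z_i)_{i\in I\setminus\{a\}}$ and $j$th test covariate $X_a$, the other test covariates being unchanged. Call $a$ *covered* if the $j$th interval of this run contains $Y_a$, and *missed* otherwise. The data are i.i.d., so every $a$ is covered with the same probability $p$. Run $n+j$ is the actual procedure, so we must show that $p\ge1-\alpha$.

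Let $S_i^a$ and $\tau_i^a$ be the absolute residual and the stability bound of $Z_i$ in run $a$, and let $q^a$ be the quantile in that run. Let $r_i$ be the absolute residual of $Z_i$ under the model trained on $(Z_i)_{i\in I}$. By permutation invariance, this model is the augmented fit of run $a$ at $y=Y_a$. Hence (2), with $z=Y_i$, gives almost surely

$$
|S_i^a-r_i|\le\tau_i^a\qquad\text{for all } a,i\in I. \tag{3}
$$

We claim that at least $(1-\alpha)(n+1)$ indices are covered. This is clear if none is missed. Otherwise, choose a missed $a$ with the smallest $r_a$. Being missed means $q^a<S_a^a-\tau_a^a$, so $q^a$ is finite. By the definition of the quantile, at least $(1-\alpha)(n+1)$ indices $i\in I\setminus\{a\}$ therefore satisfy $S_i^a+\tau_i^a\le q^a$. For each of them, (3) gives

$$
r_i\ \le\ S_i^a+\tau_i^a\ \le\ q^a\ <\ S_a^a-\tau_a^a\ \le\ r_a ,
$$

so $i$ is covered, by the choice of $a$. This proves the claim. Taking the expectation of the number of covered indices gives $(n+1)p\ge(1-\alpha)(n+1)$. $\blacksquare$

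### B.2 Proof of Corollary 1

In B.1, permutation invariance served only to obtain (3). Keep all lists in increasing order of index. Then $(Z_i)_{i\in I}$ is the training list of run $a$ with $Z_a$ inserted at some position, so (3) holds by hypothesis. $\blacksquare$

### B.3 Proof of Theorem 2

Let $F$ and $F^y$ be the RLM objectives on $\mathcal D$ and $\mathcal D_j^y$. Each is a convex function plus $\Omega$, and so is $\lambda$-strongly convex. Their differences are

$$
\begin{aligned}
(F^y-F)(\theta)&=\frac1{n+1}\Big\{\ell(y,f_\theta(X_{n+j}))-\frac1n\sum_{i=1}^n\ell(Y_i,f_\theta(X_i))\Big\},\\
(F^y-F^{\widetilde y})(\theta)&=\frac1{n+1}\Big\{\ell(y,f_\theta(X_{n+j}))-\ell(\widetilde y,f_\theta(X_{n+j}))\Big\}.
\end{aligned}
$$

These are Lipschitz with constants $(\rho_{n+j}+\bar\rho)/(n+1)$ and $2\rho_{n+j}/(n+1)$. By Lemma 1, the distances between the corresponding minimizers are at most these constants divided by $\lambda$. Both bounds follow because $\theta\mapsto S(z,f_\theta(X_i))$ is $\gamma\nu_i$-Lipschitz. $\blacksquare$

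### B.4 Proof of Theorem 3

Let $\delta_e$ be the distance between the parameters of the runs on $\mathcal D$ and $\mathcal D_j^y$ after epoch $e$, so that $\delta_0=0$. In one epoch, the runs share $n$ update maps. Lemma 2 supplies Lipschitz constants for them that are each at least $1$ and have product $\kappa$. The one extra update increases the distance by at most $\eta\rho_{n+j}$. Wherever it occurs in the epoch,

$$
\delta_e\le\kappa\,(\delta_{e-1}+\eta\rho_{n+j}),\qquad\text{and hence}\qquad \delta_R\le R^+\eta\rho_{n+j}.
$$

In the RO comparison both runs make one unshared update per epoch, which replaces $\eta\rho_{n+j}$ by $2\eta\rho_{n+j}$. Multiplying by $\gamma\nu_i$ gives the stated bounds.

For coverage, generate $R$ orders of $I$ by the chosen scheme, independently of the data. Let $r_i$ be the absolute residuals of SGD trained on $(Z_i)_{i\in I}$ in these orders. Let run $a$ use the same orders with $a$ deleted. Deleting a fixed index from a uniformly random order leaves a uniformly random order, and deleting it from the increasing order leaves the increasing order. Thus each run has the distribution of the actual procedure. The LOO bound just proved gives (3), and the last paragraph of B.1 applies. $\blacksquare$
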